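# Graphical models with heterogeneous, dependent and heavy-tailed measurement error: Finite-sample false discovery control and optimal detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study false discovery rate (FDR) control for a Gaussian graphical model observed through additive measurement error, when only an upper bound on the error covariance is available. Mingelgrin and Wang (2026) obtain asymptotic control in fixed dimension for uncorrelated errors governed by one variance parameter. We give a procedure that controls the FDR at every sample size and in every dimension. The errors may have unequal variances, may be dependent across variables and across observations, and need only two moments. For light-tailed data and a graph of degree at most $s$, the procedure finds every edge whose identification margin exceeds a multiple of $\sqrt{(\log p)/n}+s\log(ep/s)/n$, plus an approximation term that vanishes when no sparsity is imposed. For an absolute error bound, we prove a minimax lower bound with this rate for every $s$. We also determine which edges can be detected at all.

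## 1 INTRODUCTION

A conditional independence graph records which variables in a system interact directly (Lauritzen, 1996). In applications such as gene expression analysis, the variables are recorded with noise. Conditioning on a noisy copy of a variable removes only part of its influence, so standard graph estimators report edges that are absent from the system of interest.

Most corrections require a known or estimable error covariance. Mingelgrin and Wang (2026), abbreviated MW below, replace this requirement by an upper bound and obtain asymptotic FDR control. Their theorem keeps the dimension fixed and requires uncorrelated errors with a common variance, or a common share of the observed variance. They leave unequal shares, dependent errors and high dimensions to future work.

Our first contribution covers all three extensions and makes the guarantee non-asymptotic (Theorem 1). We write the absence of an edge as the equality of two residual variances. One is bounded from above using only the normality of the signal. The other is bounded from below using only the second moments of the error.

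Our second contribution is an analysis of power. We bound the signal that the procedure needs (Theorem 2), identify the edges that any valid test can detect (Theorem 3), and prove a lower bound on the detection rate for all FDR-controlling procedures (Theorem 4).

## 2 PRELIMINARIES

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $V=\{1,\dots,p\}$ with $p\ge2$. The graph $G=(V,E)$ contains $u-v$ when $(\Sigma^{-1})_{uv}\ne0$, that is, when the partial correlation $\rho_{uv}$ is nonzero. We observe $W=X+U$ and write $\Theta=\mathbb EWW^\top$ when the data are i.i.d. The diagonal part of a matrix $A$ is $A_D$. The FDR of an estimate $\hat E$ is $\mathbb E[|\hat E\setminus E|/\max\{|\hat E|,1\}]$.

Fix a pair $K=\{u,v\}$ and put $R=V\setminus K$. For $S\subseteq R$ and a symmetric $A$ that is positive definite on the coordinates $K\cup S$, define

$$\Gamma_S(A)=A_{KK}-A_{KS}A_{SS}^{-1}A_{SK}.$$

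Let $Z_S(A)$ be the $p\times2$ matrix with the identity in rows $K$, with $-A_{SS}^{-1}A_{SK}$ in rows $S$, and with zeros elsewhere. Then

$$x^\top\Gamma_S(A)x=\min\{z^\top Az:\ z_K=x,\ \operatorname{supp}z\subseteq K\cup S\},\tag{1}$$

and the minimizer is $Z_S(A)x$. We omit the subscript when $S=R$. The matrix $\Gamma(\Sigma)$ is the conditional covariance of $X_K$ given $X_R$, so $\Gamma(\Sigma)_{12}$ has the sign of $\rho_{uv}$. With $J=\operatorname{diag}(1,-1)$,

$$(Jx)^\top\Gamma(\Sigma)Jx-x^\top\Gamma(\Sigma)x=-4x_1x_2\,\Gamma(\Sigma)_{12}.\tag{2}$$

In the *MW model*, the data are i.i.d. and $U$ is centered and independent of $X$. Its covariance is (a) $\delta\Theta_D$ or (b) $\delta I$, for an unknown $\delta\le\delta_{\max}$. Theorem 2 of MW states that their procedure has limiting FDR at most $\alpha$ for fixed $p$. The model leaves the law of $U$ free, but their proof uses Gaussian fourth moments. Appendix B shows that their procedure needs some restriction of this kind.

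Without measurement error, FDR control is studied by Drton and Perlman (2007) and Liu (2013). Ren et al. (2015) obtain the rate $n^{-1/2}+s(\log p)/n$ for an entry of a sparse precision matrix. With measurement error, Belloni et al. (2017) and Byrd et al. (2021) use a known or estimated error covariance. Population bounds on regression coefficients go back to Klepper and Leamer (1984) and Bekker et al. (1984), and Blom et al. (2018) propagate a variance bound to partial correlations. Apart from MW, the closest work is Sajadi (2026), who tests residual covariances under a matrix signal-to-noise bound. That work permits non-Gaussian signals and unequal error variances, but it assumes uncorrelated errors and its conditional tests have pointwise asymptotic level. We know of no earlier finite-sample FDR guarantee or minimax detection rate for our problem.

## 3 PROPOSED METHODOLOGY

We first state the model and the population quantity that governs detection. We then give the procedure, its guarantees and a sensitivity analysis.

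### 3.1 ASSUMED MODEL

We observe $W_i=X_i+U_i$ for $i=1,\dots,2n$. Let $\mathcal F_i$ be generated by $(X_l,U_l)_{l\le i}$.

**Assumption 1.** *Each $X_i\sim\mathcal N(0,\Sigma)$ is independent of $(\mathcal F_{i-1},U_i)$.*

**Assumption 2.** *For known $B_0\succeq0$ and $\kappa\ge0$,*

$$\mathbb E[U_iU_i^\top\mid\mathcal F_{i-1}]\preceq B(\Sigma),\qquad\text{where } B(A)=B_0+\kappa A_D .$$

Case (a) of the MW model satisfies these assumptions with $B_0=0$ and $\kappa=\delta_{\max}/(1-\delta_{\max})$. Case (b) satisfies them with $B_0=\delta_{\max}I$ and $\kappa=0$. The same choices also cover unequal $\delta_j\le\delta_{\max}$, correlated errors, drift, and carry-over from earlier measurements, provided the bound holds.

For i.i.d. errors, the larger model costs nothing. The proof uses the rare-event device of Bahadur and Savage (1956).

**Lemma 1.** *Take $B$ as in case (a) or (b), and fix $n$ and $\Sigma$. Suppose a procedure has FDR at most $\alpha$ under every error law of the MW model. Then it has FDR at most $\alpha$ for all centered i.i.d. errors, independent of the signal, with covariance $D\preceq B(\Sigma)$. The same is true for the rejection probability of a test.*

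The analyst supplies a bound $s\in\{1,\dots,p-1\}$ on the degree of $G$. The choice $s=p-1$ imposes nothing. Put

$$d=s\log(ep/s),\qquad\mathcal S=\{S\subseteq R:|S|=\min(2s,p-2)\}.$$

For i.i.d. data, $\Sigma$ lies between $\Theta^-=\Theta-B(\Theta)$ and $\Theta^+=\Theta$. When $\Theta^-\succ0$, define the *margin* and the *sparse approximation error* of the pair by

$$\gamma_{uv}=\frac12\log\max_{x\ne0}\frac{(Jx)^\top\Gamma(\Theta^-)Jx}{x^\top\Gamma(\Theta^+)x},\qquad
\omega_{uv}=\max_\pm\min_{S\in\mathcal S}\log\frac{\det\Gamma_S(\Theta^\pm)}{\det\Gamma(\Theta^\pm)}.$$

If $B=0$, the margin is Fisher's transform $\operatorname{artanh}|\rho_{uv}|$. If $s=p-1$, then $\omega_{uv}=0$. Part (i) of the next lemma is a form of the ellipsoid bound of Bekker et al. (1984).

**Lemma 2.** *(i) We have $\gamma_{uv}\le0$ if and only if some $\Sigma'$ with $\Theta^-\preceq\Sigma'\preceq\Theta^+$ has $(\Sigma'^{-1})_{uv}=0$.*

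*(ii) If $B(\Theta)\preceq\zeta\Theta$ with $\zeta<1$, and $G$ has degree at most $s$, then*

$$\gamma_{uv}\ge\operatorname{artanh}|\rho_{uv}|+\log(1-\zeta),\qquad\omega_{uv}\le2\zeta^2/(1-\zeta)^3 .$$

### 3.2 GRAPH ESTIMATION UNDER PARTIAL IDENTIFICATION

Let $\tilde\Theta$ and $\hat\Theta$ be the averages of $W_iW_i^\top$ over the first and second halves of the sample. Let $\hat{\mathbb E}$ denote averaging over the second half. The first half selects a direction $x$ in (2). The second half gives an upper confidence bound $T^+$ for $x^\top\Gamma(\Sigma)x$ and a lower confidence bound $T^-$ for $(Jx)^\top\Gamma(\Sigma)Jx$. As in MW, the resulting p-values are combined by the procedure of Benjamini and Yekutieli (2001).

---

**Algorithm 1: Finite-Sample Edge Testing**

**Input:** data, level $\alpha\in(0,1)$, error bound $B$, degree bound $s$.
**Output:** signed edge set $\hat E$.

For each pair $K=\{u,v\}$, carry out steps 1–4.

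1. Put $\tilde A^+=\tilde\Theta$ and $\tilde A^-=\tilde\Theta-B(\tilde\Theta)$. Check that $\tilde A^-$ is positive definite on $K\cup S\cup S'$ for all $S,S'\in\mathcal S$. If not, set $\pi_{uv}=1$ and go to the next pair.

2. Let $S^\pm$ minimize $\det\Gamma_S(\tilde A^\pm)$ over $\mathcal S$. Let $x\ne0$ maximize the ratio of $(Jx)^\top\Gamma_{S^-}(\tilde A^-)Jx$ to $x^\top\Gamma_{S^+}(\tilde A^+)x$. Give the pair the sign of $-x_1x_2$, and put
$$z^+=Z_{S^+}(\tilde A^+)x,\qquad z^-=Z_{S^-}(\tilde A^-)Jx,\qquad q=(z^-)^\top\tilde\Theta z^- .$$

3. For each $S\in\mathcal S$, write $H=S\cup S^-$ and put
$$P_0=q+\frac4q\hat{\mathbb E}(W^\top z^-)^4,\qquad P_H=\sqrt d\,\tilde\Theta+\frac4{\sqrt d}\hat{\mathbb E}\big[(W_H^\top\tilde\Theta_{HH}^{-1}W_H)\,WW^\top\big].$$

4. For $0<\lambda<1/2$, put $\hat A^+=\hat\Theta/(1-2\lambda)$ and $\hat A^-=\hat\Theta-B(\hat A^+)$. Define $T^+(\lambda)=(z^+)^\top\hat A^+z^+$ and
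$$T^-(\lambda)=\min_{S\in\mathcal S}\ \inf_{\operatorname{supp}\Delta\subseteq H}\big\{(z^-+\Delta)^\top\hat A^-(z^-+\Delta)-\lambda P_0-\lambda\Delta^\top P_H\Delta\big\}.$$
Set $\pi_{uv}=\min\big(1,\inf\{3e^{-n\lambda^2}:T^-(\lambda)>T^+(\lambda)\}\big)$.

Let $m=\binom p2$ and $c_m=\sum_{i\le m}1/i$. Return the pairs with the $k$ smallest p-values, where $k$ is the largest index with $\pi_{(k)}\le k\alpha/(mc_m)$, or $k=0$ if there is none.

---

The inner problem in step 4 is an unconstrained quadratic minimization. Since $T^+$ increases and $T^-$ decreases with $\lambda$, the p-value can be located by bisection. For $s=p-1$, the family $\mathcal S$ has one element and the algorithm runs in polynomial time. In general it enumerates $p^{O(s)}$ sets.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $G$ has degree at most $s$. For every $n$ and $p$, each non-edge satisfies $\mathbb P(\pi_{uv}\le t)\le t$ for all $t\in[0,1]$, and*

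$$\mathbb E\left[\frac{|\hat E\setminus E|}{\max\{|\hat E|,1\}}\right]\le\alpha .$$

*The bound remains true if edges reported with the wrong sign are also counted as false.*

Validity requires no tail or eigenvalue condition. Such conditions enter only in the power guarantee.

**Theorem 2.** *In the setting of Theorem 1, suppose the pairs $(X_i,U_i)$ are i.i.d., $B(\Theta)\preceq\zeta\Theta$ for some $\zeta<1$, and*

$$\mathbb E\exp\{(z^\top W)^2/(\psi^2z^\top\Theta z)\}\le2\quad\text{for all }z\ne0 .$$

*There is a constant $C_0=C_0(\alpha,\zeta,\psi)$ with the following property. If $\ell\ge\log p$ and $n\ge C_0\ell(d+\ell)$, then with probability at least $1-e^{-\ell}$ the set $\hat E$ contains, with the correct sign, every pair for which*

$$\gamma_{uv}\ge C_0\Big(\sqrt{\ell/n}+d/n+\omega_{uv}\Big).$$

Take $\ell=\log p$. Without sparsity, the required margin is of order $\sqrt{(\log p)/n}+p/n$. With sparsity, $p$ may be much larger than $n$. For $\zeta\le1/2$, Lemma 2 shows that an edge is found once

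$$|\rho_{uv}|\ge\zeta+C(\alpha,\psi)\Big(\zeta^2+\sqrt{(\log p)/n}+s\log(ep/s)/n\Big).$$

### 3.3 SENSITIVITY ANALYSIS

MW also report, without a formal guarantee, the smallest error level that removes each edge. Our p-values supply such a guarantee. Given a family of bounds indexed by $\delta\ge0$, define

$$\hat\delta_{uv}=\inf\{\delta:\pi_{uv}(\delta)>\alpha/m\}.$$

Suppose the conditions of Theorem 1 hold at $\delta_0$. A union bound at this single value shows that, with probability at least $1-\alpha$, every non-edge has $\hat\delta_{uv}\le\delta_0$. On that event the graphs $\{u-v:\hat\delta_{uv}>\delta\}$ contain no false edge for any $\delta\ge\delta_0$. The analyst may therefore choose among valid bounds after seeing the results.

## 4 LIMITS OF DETECTION

We first ask which edges can be detected with unlimited data and no degree restriction. Define

$$\mathcal I(\Theta)=\{\Sigma'\succeq0:\Sigma'\preceq\Theta\preceq\Sigma'+B(\Sigma')\},\qquad\mathcal Z_{uv}=\{\Sigma'\succ0:(\Sigma'^{-1})_{uv}=0\}.$$

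**Theorem 3.** *Take $B$ as in case (a) or (b).*

*(i) Suppose $\mathcal I(\Theta)$ meets $\mathcal Z_{uv}$. Then every test of $\rho_{uv}=0$ with finite-sample level $\alpha$ in the MW model rejects with probability at most $\alpha$ on i.i.d. $\mathcal N(0,\Theta)$ data.*

*(ii) There is a procedure with familywise error rate at most $\alpha$ under Assumptions 1 and 2 that has the following property. For fixed $p$ and i.i.d. data, almost surely for all large $n$, it reports every pair for which $\mathcal I(\Theta)$ is disjoint from the closure of $\mathcal Z_{uv}$.*

In case (b), when $\Theta^-\succ0$, the set $\mathcal I(\Theta)$ is the interval in Lemma 2. Thus $\gamma_{uv}>0$ is exactly the condition for detectability at Gaussian laws, and Algorithm 1 attains it. In case (a), when $\Theta^-\succ0$, the set $\mathcal I(\Theta)$ contains the interval from $\Theta-\delta_{\max}\Theta_D$ to $\Theta$. Algorithm 1 then loses at most the replacement of $\delta_{\max}$ by $\delta_{\max}/(1-\delta_{\max})$. The procedure in (ii) avoids this loss, but we claim no efficient implementation for it.

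The next theorem shows that both sampling terms in Theorem 2 are necessary. It covers all FDR-controlling procedures, including those not built from edgewise tests.

**Theorem 4.** *Let $B=\delta I$ with $0<\delta\le1/4$. There are constants $c,C>0$, depending only on $\delta$, such that the following holds whenever $1\le s\le p-1$ and $n\ge Cd\log p$. Let a procedure have FDR at most $\alpha$ throughout the setting of Theorem 1. Then there is an i.i.d. Gaussian instance in that setting, with $B\preceq\Theta/2$, that has an edge satisfying*

$$\omega_{uv}=0,\qquad\gamma_{uv}\ge c\Big(\sqrt{(\log p)/n}+d/n\Big),\qquad\mathbb P(u-v\in\hat E)\le3\alpha+\tfrac14 .$$

*If $s\le p^{1/3}$ or $d\le\sqrt{n\log p}$, the conclusion holds even when FDR control is required only in case (b) of the MW model with $\delta_{\max}=\delta$ and degree at most $s$.*

Lemma 1 does not apply to an analyst who assumes that the errors are Gaussian as well as uncorrelated. That analyst could search over all diagonal error covariances, an extension that MW describe as computationally challenging. It is intractable already at the population level. Our reduction is in the spirit of Poljak and Rohn (1993).

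**Proposition 1.** *Given a rational correlation matrix $\Theta\succ I/2$, it is NP-hard to decide whether some diagonal $D$ with $0\preceq D\preceq I/2$ has $((\Theta-D)^{-1})_{12}=0$.*

## 5 DISCUSSION

A second-moment bound on the measurement error suffices for finite-sample FDR control. With an absolute bound and no sparsity assumption, Algorithm 1 runs in polynomial time and reaches the exact detection boundary. Its rate is minimax once $n$ exceeds a multiple of $p\log p$.

Several questions remain. We have not shown that the term $\omega_{uv}$ is necessary, and a convex substitute for the search over supports would be useful. For $s>p^{1/3}$, our proof that $d/n$ is necessary uses serially dependent errors, so a faster rate may be possible when validity is required only for i.i.d. errors. Our constants are conservative, and we have not studied numerical performance. When the errors are known to be Gaussian with a common variance parameter, the MW procedure uses that information and can find more edges.

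## A PROOFS

### A.1 PROOF OF LEMMA 1

Put $U_i'=U_i+\epsilon^{-1/2}\chi_i\xi_i$, where $\chi_i\sim\mathrm{Bernoulli}(\epsilon)$ and $\xi_i\sim\mathcal N(0,B(\Sigma)-D)$ are independent of each other and of everything else. Then $\operatorname{cov}(U_i')=B(\Sigma)$, so $X_i+U_i'$ follows the MW model with $\delta=\delta_{\max}$. The two samples coincide with probability at least $1-2n\epsilon$. Hence the expectations of any $[0,1]$-valued statistic differ by at most $2n\epsilon$. Let $\epsilon\to0$. □

### A.2 PROOF OF LEMMA 2

(i) Put $F=(\Theta^-)^{-1}-(\Theta^+)^{-1}\succeq0$. The inverses of the matrices in the interval are $(\Theta^+)^{-1}+F^{1/2}PF^{1/2}$ with $0\preceq P\preceq I$. For vectors $a,b$, the range of $a^\top Pb$ is the interval with endpoints $(a^\top b\pm\|a\|\|b\|)/2$, which are the extreme eigenvalues of $(ab^\top+ba^\top)/2$. So the $(u,v)$ entry can vanish exactly when

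$$\big|((\Theta^+)^{-1}+(\Theta^-)^{-1})_{uv}\big|\le\sqrt{F_{uu}F_{vv}}.$$

Since $\Gamma(A)^{-1}=(A^{-1})_{KK}$, this says that $J\Gamma(\Theta^-)^{-1}J\succeq\Gamma(\Theta^+)^{-1}$. By inversion, it is equivalent to $\gamma_{uv}\le0$.

(ii) We have $(1-\zeta)\Theta\preceq\Theta^-\preceq\Sigma\preceq\Theta$. By (1), $\Gamma(\Theta^-)\succeq(1-\zeta)\Gamma(\Sigma)$ and $\Gamma(\Theta^+)\preceq\Gamma(\Sigma)/(1-\zeta)$. The largest eigenvalue of $J\Gamma(\Sigma)J$ relative to $\Gamma(\Sigma)$ is $(1+|\rho_{uv}|)/(1-|\rho_{uv}|)$. This gives the first bound.

For the second, let $A=\Theta^\pm$ and write $\|z\|_A^2=z^\top Az$. Choose $S\in\mathcal S$ containing the neighbors of $u$ and $v$ in $R$. The vector $z=Z(\Sigma)x=(\Sigma^{-1})_{VK}\Gamma(\Sigma)x$ is supported on $K\cup S$. Put $w=z-Z(A)x$. Since $w_K=0$, we have $w^\top AZ(A)x=w^\top\Sigma z=0$. Therefore

$$\|w\|_A^2=w^\top(A-\Sigma)z\le\frac\zeta{1-\zeta}\|w\|_A\|z\|_A .$$

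The eigenvalues of $A$ relative to $\Sigma$ have ratio at most $1/(1-\zeta)$. The minimality of $z$ for $\Sigma$ thus gives $\|z\|_A^2\le x^\top\Gamma(A)x/(1-\zeta)$. Since $\|z\|_A^2=x^\top\Gamma(A)x+\|w\|_A^2$, we obtain $\Gamma_S(A)\preceq\{1+\zeta^2/(1-\zeta)^3\}\Gamma(A)$. Now take determinants. □

### A.3 PROOF OF THEOREM 1

We use three one-sided bounds. The first two follow the chi-squared argument of Laurent and Massart (2000). The third uses a logarithmic transform in the manner of Catoni (2012).

**Lemma 3.** *Let $z\ne0$ and $\theta>0$ be $\mathcal F_n$-measurable, and let $\lambda>0$. Given $\mathcal F_n$, each of the following three inequalities fails with probability at most $e^{-n\lambda^2}$:*

$$z^\top\hat\Theta z\ge(1-2\lambda)z^\top\Sigma z,\tag{3}$$

$$z^\top\hat\Theta_Dz\ge(1-2\lambda)z^\top\Sigma_Dz,\tag{4}$$

$$\hat{\mathbb E}\log\{1+\theta(z^\top W)^2\}\le\theta z^\top\{\Sigma+B(\Sigma)\}z+\lambda^2.\tag{5}$$

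*Proof.* Put $\sigma^2=z^\top\Sigma z$ and let $i>n$. Given $(\mathcal F_{i-1},U_i)$, the variable $z^\top W_i/\sigma$ is normal with variance one. Whatever its mean, the conditional expectation of $\exp\{-\lambda(z^\top W_i)^2/\sigma^2\}$ is at most $(1+2\lambda)^{-1/2}\le e^{-\lambda+\lambda^2}$. Iterating gives

$$\mathbb E\big[\exp(-n\lambda z^\top\hat\Theta z/\sigma^2)\mid\mathcal F_n\big]\le e^{-n\lambda+n\lambda^2},$$

and Markov's inequality gives (3). The ratio $z^\top\hat\Theta_Dz/z^\top\Sigma_Dz$ is a convex combination of the ratios $\hat\Theta_{jj}/\Sigma_{jj}$. By convexity it obeys the same exponential bound, which gives (4).

Finally, $\mathbb E[(z^\top W_i)^2\mid\mathcal F_{i-1}]\le\mu:=z^\top\{\Sigma+B(\Sigma)\}z$. Hence $\prod_{i>n}\{1+\theta(z^\top W_i)^2\}$ has conditional mean at most $e^{n\theta\mu}$, and Markov's inequality gives (5). □

Condition on $\mathcal F_n$, and fix $\lambda\in(0,1/2)$ and a pair that passes step 1. Put $z=Z(\Sigma)Jx$ and $\Delta=z-z^-$. As in Section A.2, $z$ is supported on $K\cup S$ for some $S\in\mathcal S$. Hence $\Delta$ is supported on $H=S\cup S^-$. Let $Q=q+\sqrt d\,\Delta^\top\tilde\Theta\Delta>0$.

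Apply (3) to $z^+$, and apply (4) and (5) to $z$ with $\theta=\lambda/Q$. All three hold with probability at least $1-3e^{-n\lambda^2}$. On this event, (1) and (3) give

$$x^\top\Gamma(\Sigma)x\le(z^+)^\top\Sigma z^+\le T^+(\lambda).$$

By (4), $z^\top B(\Sigma)z\le z^\top B(\hat A^+)z$. Using $\log(1+y)\ge y-y^2/2$ for $y\ge0$ in (5), we obtain

$$z^\top\Sigma z\ge z^\top\hat A^-z-\lambda\Big\{Q+\frac1{2Q}\hat{\mathbb E}(z^\top W)^4\Big\}.$$

Now $(z^\top W)^4\le8(W^\top z^-)^4+8(\Delta^\top W)^4$. By Cauchy–Schwarz,

$$(\Delta^\top W)^2\le(W_H^\top\tilde\Theta_{HH}^{-1}W_H)\,Q/\sqrt d .$$

Together with $Q\ge q$, these inequalities bound the expression in braces by $P_0+\Delta^\top P_H\Delta$. Thus

$$(Jx)^\top\Gamma(\Sigma)Jx=z^\top\Sigma z\ge T^-(\lambda).$$

Call the pair *null* if $-x_1x_2\Gamma(\Sigma)_{12}\le0$. This property is $\mathcal F_n$-measurable, and it covers both non-edges and wrong signs. By (2), a null pair has $T^-(\lambda)>T^+(\lambda)$ with conditional probability at most $3e^{-n\lambda^2}$.

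Let $t<1$, and take $\lambda>0$ with $3e^{-n\lambda^2}>t$. If $\pi_{uv}\le t$, then some $\lambda'\in(\lambda,1/2)$ has $T^-(\lambda')>T^+(\lambda')$. By monotonicity, so does $\lambda$. Letting $3e^{-n\lambda^2}\downarrow t$ shows that $\mathbb P(\pi_{uv}\le t\mid\mathcal F_n)\le t$ for null pairs. Pairs that fail step 1 have $\pi_{uv}=1$ and satisfy this trivially.

The step-up rule with thresholds $k\alpha/(mc_m)$ has FDR at most $\alpha$ for arbitrarily dependent p-values with this property (Benjamini and Yekutieli, 2001, Theorem 1.3). Apply it conditionally on $\mathcal F_n$ and take expectations. □

### A.4 PROOF OF THEOREM 2

Constants $C$ depend only on $(\alpha,\zeta,\psi)$. Put $\eta=\sqrt{\ell/n}$ and $\epsilon=\sqrt{(d+\ell)/n}$. Both are as small as we wish when $C_0$ is large. Choose $\lambda$ with $3e^{-n\lambda^2}=\alpha/(mc_m)$. Then $n\lambda^2\le C\log p\le C\min(\ell,d)$, and every pair with $T^-(\lambda)>T^+(\lambda)$ is reported.

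*Concentration.* We use the following sub-Gaussian covariance bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). On a fixed subspace of dimension $j$, if $j+t\le n$, then with probability at least $1-2e^{-t}$ every $z$ in the subspace satisfies

$$|z^\top(\hat\Theta-\Theta)z|\le C\sqrt{(j+t)/n}\;z^\top\Theta z .$$

We claim that, with probability at least $1-e^{-\ell}$, the following hold for all pairs, both signs and all $S,S'\in\mathcal S$.

1. The relative errors of $\tilde\Theta$ and $\hat\Theta$ are at most $C\eta$ on each coordinate axis and on the column space of $Z(\Theta^\pm)$.
2. They are at most $C\epsilon$ on the sum of that column space and $\mathbb R^{K\cup S\cup S'}$.
3. For $H=S\cup S'$ and all $i$, we have $W_{i,H}^\top\Theta_{HH}^{-1}W_{i,H}\le C(d+\ell+\log n)$.
4. Whenever $z^-$ is defined, $\hat{\mathbb E}(W^\top z^-)^4\le C\|z^-\|_\Theta^4$.

Since $\log|\mathcal S|\le2d$ and $s\le d$, items 1 and 2 follow from a union bound. Item 3 follows from the sub-Gaussian tail bound and a union bound over a $1/2$-net of the unit sphere in dimension $|H|\le4s$.

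For item 4, condition on the first half and put $Y_i=(W_i^\top z^-)^2/\|z^-\|_\Theta^2$. With the required probability, all $Y_i$ are at most $L=C(\ell+\log n)$. For $c=1/(2\psi^2)$,

$$\mathbb E\exp(cY_i^21\{Y_i\le L\}/L)\le1+(c/L)\,\mathbb E[Y_i^2e^{cY_i}]\le e^{C/L}.$$

A Chernoff bound gives $\hat{\mathbb E}Y^2\le C+CL\ell/n\le C$. From now on we work on the event where items 1–4 hold.

*A quadratic expansion.* Fix a pair. Put $r_0=\eta+\epsilon^2$ and $r=r_0+\omega_{uv}$. Then $r_0$ is small, and $r\le C$ by Lemma 2. Let $A=\Theta^\pm$, and let $M$ be the corresponding $\tilde A^\pm$ or $\hat A^\pm$. We have $(1-\zeta)\Theta\preceq A\preceq\Theta$, $\kappa\Theta_D\preceq\Theta$ and $\lambda\le C\eta$. So items 1 and 2 also hold for $M$ as an estimate of $A$.

Let $z$ be supported on $K\cup S\cup S'$. Put $y=z_K$, $g=y^\top\Gamma(A)y$ and $w=z-Z(A)y$. Then $z^\top Az=g+\|w\|_A^2$ and

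$$|z^\top(M-A)z|\le C\eta g+C\epsilon\sqrt g\,\|w\|_A+C\epsilon\|w\|_A^2\le Cr_0g+\tfrac12\|w\|_A^2 .$$

Hence

$$(1-Cr_0)g+\tfrac12\|w\|_A^2\le z^\top Mz\le(1+Cr_0)g+\tfrac32\|w\|_A^2.\tag{6}$$

In particular, the pair passes step 1.

*The first half.* Take $M=\tilde A^\pm$. By (6), $\Gamma_S(M)\succeq(1-Cr_0)\Gamma(A)$ for every $S$. For the set attaining the minimum in the definition of $\omega_{uv}$, we have $\Gamma(A)\preceq\Gamma_S(A)\preceq e^{\omega_{uv}}\Gamma(A)$. Applying (6) to $z=Z_S(A)y$ gives $\Gamma_S(M)\preceq(1+Cr)\Gamma(A)$ for this set.

The selected set $S^\pm$ has no larger determinant. So both eigenvalues of $\Gamma_{S^\pm}(M)$ relative to $\Gamma(A)$ lie in $[1-Cr_0,1+Cr]$. Put $a=x^\top\Gamma(\Theta^+)x$ and $b=(Jx)^\top\Gamma(\Theta^-)Jx$. The choice of $x$ gives

$$\log(b/a)\ge2\gamma_{uv}-Cr.\tag{7}$$

The left inequality in (6) also gives

$$\|z^+-Z(\Theta^+)x\|_{\Theta^+}^2\le Cra,\qquad\|z^--Z(\Theta^-)Jx\|_{\Theta^-}^2\le Crb.\tag{8}$$

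*The second half.* By (6) and (8), $T^+(\lambda)\le(1+Cr)a$. Both $q$ and $\|z^-\|_\Theta^2$ are within constant factors of $b$, so item 4 gives $\lambda P_0\le C\eta b$. By items 2 and 3, every admissible $\Delta$ satisfies

$$\lambda\Delta^\top P_H\Delta\le C\lambda\frac{d+\ell+\log n}{\sqrt d}\|\Delta\|_{\Theta^-}^2\le\vartheta\|\Delta\|_{\Theta^-}^2,\qquad\vartheta=C\frac{\sqrt{\ell d}+\ell+\log n}{\sqrt n}.$$

Here $\vartheta$ is small when $C_0$ is large. With $w=z^-+\Delta-Z(\Theta^-)Jx$, (8) gives $\|\Delta\|_{\Theta^-}^2\le2\|w\|_{\Theta^-}^2+Crb$. By (6), the objective defining $T^-(\lambda)$ is therefore at least

$$(1-Cr_0-C\vartheta r)b+(\tfrac12-2\vartheta)\|w\|_{\Theta^-}^2\ge e^{-Cr}b .$$

By (7), we obtain $T^-(\lambda)>T^+(\lambda)$ and $b>a$ once $\gamma_{uv}\ge Cr$. The inequality $b>a$ makes the left side of (2) positive, so the reported sign is correct. Finally, $r\le2\eta+d/n+\omega_{uv}$. □

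### A.5 PROOF OF THEOREM 3

(i) Take $\Sigma'\in\mathcal I(\Theta)\cap\mathcal Z_{uv}$. Independent $X\sim\mathcal N(0,\Sigma')$ and $U\sim\mathcal N(0,\Theta-\Sigma')$ generate the stated data and satisfy the null hypothesis. Apply Lemma 1.

(ii) Fix a dense sequence $z_1,z_2,\dots$ in $\mathbb R^p\setminus\{0\}$ that starts with the coordinate vectors. Put $\theta=n^{-1/2}$ and $n\lambda^2=\log(2n/\alpha)$. Let $\mathcal C_n$ be the set of $\Sigma'\succeq0$ that satisfy (3) and (5), with $\Sigma'$ in place of $\Sigma$, for $z_1,\dots,z_n$. Report $u-v$ when $\mathcal C_n\cap\mathcal Z_{uv}=\emptyset$. By Lemma 3, $\Sigma\in\mathcal C_n$ with probability at least $1-\alpha$. This proves familywise control.

For i.i.d. data, $\hat\Theta\to\Theta$ almost surely. Moreover, $\theta^{-1}\log(1+\theta y)$ increases to $y$ as $\theta\downarrow0$. The strong law and monotone convergence therefore give, almost surely for every $l$,

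$$\liminf_n\theta^{-1}\hat{\mathbb E}\log\{1+\theta(z_l^\top W)^2\}\ge z_l^\top\Theta z_l .$$

Suppose $\Sigma_n'\in\mathcal C_n\cap\mathcal Z_{uv}$ for infinitely many $n$. These matrices are bounded by (3), so they have a limit point $\Sigma'$ in the closure of $\mathcal Z_{uv}$. Since $\lambda\to0$ and $\lambda^2/\theta\to0$, the constraints give

$$z_l^\top\Sigma'z_l\le z_l^\top\Theta z_l\le z_l^\top\{\Sigma'+B(\Sigma')\}z_l\quad\text{for all }l .$$

By density, $\Sigma'\in\mathcal I(\Theta)$. This is impossible for the pairs in the statement. □

### A.6 PROOF OF THEOREM 4

Write $N=2n$. It suffices to give one construction for each term of the rate. For a pair $u,v$, use the coordinates $Y=(W_u+W_v)/\sqrt2$ and $Y'=(W_u-W_v)/\sqrt2$, which $J$ exchanges. If $Y$, $Y'$ and $W_R$ are independent with $\operatorname{var}Y=1$ and $\operatorname{var}Y'=1-\delta-h$, then

$$\omega_{uv}=0,\qquad\gamma_{uv}\ge\tfrac12\log\frac{1-\delta}{1-\delta-h}\ge\frac h2.\tag{9}$$

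All alternatives below have $\Theta\succeq I/2$, and hence $B\preceq\Theta/2$.

*The first term.* Form $\nu=\lfloor p/2\rfloor$ disjoint pairs. Under $\mathbb P_0$, let $\Sigma=(1-\delta)I$ and add independent $\mathcal N(0,\delta)$ error to the coordinate $Y$ of every pair. The graph is empty, so $\mathbb P_0(\hat E\ne\emptyset)\le\alpha$.

Under $\mathbb P_j$, multiply the latent variance of $Y'$ in pair $j$ by $1-\eta$, where $N\eta^2=\log(1+\nu/4)$. The sample size condition gives $\eta\le1/3$. The chi-squared divergence of $\nu^{-1}\sum_j\mathbb P_j$ from $\mathbb P_0$ is

$$\{(1-\eta^2)^{-N/2}-1\}/\nu\le(e^{N\eta^2}-1)/\nu=1/4 .$$

The total variation distance is thus at most $1/4$. So for some $j$, the edge of $\mathbb P_j$ is reported with probability at most $\alpha+1/4$. By (9), its margin is at least $c\sqrt{(\log p)/n}$. This also settles the case $s=1$, in which the first term dominates.

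*The second term: the two models.* Let $s\ge2$, $K=\{1,2\}$ and $k=s-1$. Choose $k$ disjoint groups in $R$, each of size $\nu=\lfloor(p-2)/k\rfloor$. Note that $k\log(1+\nu)\asymp d$. Draw $\beta\in\mathbb R^R$ by placing $\pm\tau$, with a uniform sign, at one uniform position in each group, independently across groups. Set

$$4N\tau^2=\log(1+\delta\nu/32),\qquad b=\|\beta\|^2=k\tau^2,\qquad h=\frac b{1-\delta/2+b}-\frac b2 .$$

By concavity of the logarithm and the sample size condition, $cd/n\le b\le\delta/16$. It follows that $b/2\le h\le b$.

Let $\mathbb Q$ be the noiseless i.i.d. Gaussian law in (9) with $\operatorname{cov}(W_R)=I$. Its only edge is $1-2$, and this edge has margin at least $b/4$.

Define a latent covariance $\Sigma_\beta$ as follows. The coordinate $Y'$ is independent of the others and has variance $1-\delta-h$. The block for $Y$ and $R$ is

$$\begin{pmatrix}1-\delta+b/2&\beta^\top\\\beta&(1-\delta/2)I+\beta\beta^\top\end{pmatrix}.$$

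Its Schur complement is also $1-\delta-h$. Hence $\Sigma_\beta\succ0$ and $\Gamma(\Sigma_\beta)$ is a multiple of the identity, so $1-2$ is a non-edge. All edges lie within $K\cup\operatorname{supp}\beta$, so the degree is at most $s$.

Let $\|\mu\|^2\le\delta b/8$ and $g=\beta-\mu$. Consider an observation with $(Y,Y')$ as under $\mathbb Q$ and $W_R=gY+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent. Its covariance minus $\Sigma_\beta$ vanishes on $Y'$, and on the other coordinates it equals

$$D=\begin{pmatrix}\delta-b/2&-\mu^\top\\-\mu&(\delta/2)I+gg^\top-\beta\beta^\top\end{pmatrix}.$$

Both $\|g\|^2$ and $\|\beta\|^2$ are at most $4b\le\delta/4$. So in both $D$ and $\delta I-D$, the upper left entry is at least $b/2$ and the lower right block is at least $(\delta/4)I$. The bound on $\mu$ then gives $0\preceq D\preceq\delta I$. Such observations can therefore be generated under Assumptions 1 and 2 with latent covariance $\Sigma_\beta$, even when $\mu$ depends on the past.

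*The second term: hiding $\beta$.* We let the error subtract the current posterior mean of $\beta$, as in the feedback scheme of Schalkwijk and Kailath (1966). Khamaru et al. (2021) show a related cost of adaptivity in linear regression. Generate

$$W_{i,R}=(\beta-\mu_{i-1})Y_i+\xi_i,\qquad\mu_i=\mathbb E[\beta\mid W_1,\dots,W_i],$$

and call the marginal law of the sample $\bar{\mathbb P}$. By induction, observing $W_1,\dots,W_i$ is equivalent to observing $(Y_l,Y_l',\beta Y_l+\xi_l)_{l\le i}$. The posterior of $\beta$ is therefore a product over groups.

Given the past and $Y_i$, the chi-squared divergence of one group of $W_{i,R}$ from $\mathcal N(0,I)$ is $\mathbb E\exp(Y_i^2g^\top g')-1$. Here $g,g'$ are independent draws from the centered posterior of that group. The product $g^\top g'$ has mean zero and absolute value at most $4\tau^2$. By $\mathrm{KL}\le\log(1+\chi^2)$ and Hoeffding's lemma, the group contributes at most $8\tau^4Y_i^4$ to the Kullback–Leibler divergence. The chain rule gives

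$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q)\le24Nk\tau^4\le\tfrac32k\log^2(1+\nu)/N\le1/32 .$$

By Pinsker's inequality, $\mathrm{TV}(\bar{\mathbb P},\mathbb Q)\le1/8$.

It remains to enforce the bound on $\mu_i$. Condition on all the $Y_i$, put $a=\tau^2\sum_iY_i^2$, and restrict attention to one group. Let $L_\beta$ be the likelihood ratio of $(\beta Y_i+\xi_i)_{i\le N}$ against pure noise, whose expectation we denote by $\mathbb E_0$. Jensen's inequality gives $\mathbb E_\beta L_\beta\ge e^{-a/2}$. The expected squared norm of the group's posterior mean is thus

$$\mathbb E_0\frac{\|\mathbb E_\beta[\beta L_\beta]\|^2}{\mathbb E_\beta L_\beta}\le e^{a/2}\,\mathbb E_{\beta,\beta'}\big[\beta^\top\beta'e^{a\beta^\top\beta'/\tau^2}\big]=\frac{\tau^2e^{a/2}\sinh a}\nu\le\frac{\tau^2(e^{2a}-1)}{2\nu}.$$

Since $\mathbb Ee^{2a}=(1-4\tau^2)^{-N/2}\le e^{4N\tau^2}=1+\delta\nu/32$, summing over groups gives $\mathbb E\|\mu_N\|^2\le\delta b/64$. By Doob's inequality, $\max_i\|\mu_i\|^2\le\delta b/8$ with probability at least $7/8$.

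Now regard $\mu_{i-1}$ as a fixed function of the past observations, and replace it by zero whenever it violates this bound. For every $\beta$, the modified process satisfies Assumptions 1 and 2. Its mixture law $\mathbb P'$ is within $1/8$ of $\bar{\mathbb P}$ in total variation, and so within $1/4$ of $\mathbb Q$.

FDR control for each $\beta$ gives $\mathbb P'(\hat E=\{1-2\})\le\alpha$. Under $\mathbb Q$, reporting any pair other than $1-2$ makes the false discovery proportion at least $1/2$. That event therefore has probability at most $2\alpha$. Hence $\mathbb Q(1-2\in\hat E)\le3\alpha+1/4$.

*The MW model.* By Lemma 1, FDR control in the MW model extends to all the i.i.d. laws above. The first construction therefore applies, and it suffices when $s=1$ or $d\le\sqrt{n\log p}$.

If $2\le s\le p^{1/3}$, use the second construction with $\mu_i=0$, which makes the errors i.i.d. Take $8N\tau^2=\log(1+\nu/(20k))$. Since $\nu/k\ge p^{1/3}/6$, we again have $cd/n\le b\le\delta/16$. The $Y_i$ have the same law in both models, and $a\le8N\tau^2$ with probability at least $7/8$. On that event, the conditional chi-squared divergence of the mixture from $\mathbb Q$ is

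$$\{1+(\cosh a-1)/\nu\}^k-1\le e^{1/20}-1\le1/16 .$$

The total variation distance is again at most $1/4$, and the same conclusion follows. □

### A.7 PROOF OF PROPOSITION 1

Let $L$ be the Laplacian of a simple graph on $q$ vertices, and let $1\le c\le q^2$ be an integer. It is NP-hard to decide whether the maximum cut $c^*$ is at least $c$ (Garey et al., 1976). Since $L\succeq0$, Cauchy–Schwarz and convexity give $c^*=\max_{y,y'\in[0,1]^q}y^\top Ly'$.

Take $p=2q+2$, $K=\{1,2\}$ and $\epsilon=1/(256q^3)$. Let $\Theta$ have unit diagonal and

$$\Theta_{12}=\epsilon^3(c-\tfrac12),\quad\Theta_{1R}=\epsilon(\mathbf 1^\top,0),\quad\Theta_{2R}=\epsilon(0,\mathbf 1^\top),\quad\Theta_{RR}=I-\epsilon\begin{pmatrix}0&L\\L&0\end{pmatrix}.$$

Since $\|L\|\le2q$, we have $\Theta\succ I/2$. As $D$ varies, the diagonal of $(I-D_{RR})^{-1}$ ranges over $(\mathbf 1+y,\mathbf 1+y')$ with $y,y'\in[0,1]^q$. A Neumann expansion and the identity $L\mathbf 1=0$ give

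$$\big|\Gamma(\Theta-D)_{12}-\epsilon^3(c-\tfrac12-y^\top Ly')\big|\le2q\epsilon^2\sum_{j\ge2}(4q\epsilon)^j\le\epsilon^3/4 .$$

If $c^*\le c-1$, this entry of $\Gamma$ is always positive. If $c^*\ge c$, it is positive at $D=0$ and negative at a maximum cut, so it vanishes for some $D$ by continuity. □

## B EXAMPLE WITH NON-GAUSSIAN ERRORS

This example shows that the MW procedure does not control the FDR under a second-moment condition alone, even asymptotically. Take the path $1-2-3$ with $\Sigma_{12}\Sigma_{23}>0$, independent error coordinates with finite fourth moments, and $\delta=\delta_{\max}>0$ in case (a). For a candidate share $t$, the adjusted partial covariance of the non-edge $1-3$ is

$$f(t)=\hat\Theta_{13}-\frac{\hat\Theta_{12}\hat\Theta_{23}}{(1-t)\hat\Theta_{22}}.$$

The MW standardization depends on the data only through $\hat\Theta$. So, with probability tending to one, $f$ is decreasing on $[0,\delta]$ and their minimized statistic is at least $c\sqrt n\,f(\delta)$, where $c>0$ depends only on $(\Theta,\delta)$.

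By the delta method, $\sqrt nf(\delta)$ is asymptotically centered normal. Its variance is an affine function, with positive slope, of the fourth cumulant of $U_2$. This cumulant can be made arbitrarily large without changing $\Theta$. The limit inferior of the probability of reporting $1-3$ can therefore exceed any number below $1/2$. Since there are only three pairs, the limit inferior of the FDR can exceed any $\alpha<1/6$. Theorem 1 covers all of these error laws.
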